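\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Optimal Error of Corrupted Sensing\\ under Arbitrary Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the smallest error with which any decoder can recover a signal from corrupted Gaussian measurements. The signal distribution and the ambient dimension are arbitrary, and the corruption may be any randomized function of the signal and of the noisy measurements. The optimal error is located at the minimizer of a one-dimensional potential that does not involve the sensing matrix. This gives the minimax risk against general classes of adversaries. It also shows that an arbitrary set of oblivious corruptions costs a number of measurements governed by its minimax denoising risk. For sparse signals and sparse corruption we obtain the exact limiting risk, both when the adversary sees the measurements and when it does not. The key ingredient is a convexity property of the free energy along hyperbolas.
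\end{abstract}

\section{Introduction}
In corrupted sensing one observes
\begin{equation}\label{model}
y=\Phi x+v+\sigma z ,
\end{equation}
where $\Phi\in\R^{m\times n}$ is a known random matrix, $x$ is the signal, $v$ is the corruption and $z$ is noise. Most of what is known about this model concerns particular convex programs. Chen and Liu \cite{CL}, following \cite{FM,MT}, proved that constrained and penalized programs are stable for sub-Gaussian $\Phi$ once $m$ exceeds a constant multiple of the sum of two squared Gaussian complexities, one for $x$ and one for $v$. For Gaussian $\Phi$, the noiseless thresholds were then located exactly \cite{ZLL,SCL}. These results leave open the underlying question. How small an error can \emph{any} decoder achieve, and how many measurements does the corruption really cost?

We study this question when $\Phi$ and $z$ have independent standard Gaussian entries. Write
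\[
w=\Phi x+\sigma z
\]
for the uncorrupted measurements. An adversary sees $x$ and $w$, but not $\Phi$, and chooses $v$ by any rule. This covers fixed corruption, noise with memory, saturation, quantization, shuffling, deletions, and a mismatch $v=Mx$ in the matrix. Such rules can destroy the scale and the sign of $x$. We therefore take $\|x\|=1$ and judge a unit vector $\hat x$ by the loss $1-(\hat x\cdot x)^2$. We make three contributions.
\begin{itemize}
\item[(1)] For every signal distribution and every rule, we express the mutual information and the optimal error through a scalar potential (Theorem~\ref{thm:main}). The approximation is uniform in $n$ and in the rule. The minimax risk follows (Theorem~\ref{thm:minimax}).
\item[(2)] For arbitrary sets $\cX$ of signals and $\cV$ of oblivious corruptions, the minimax risk is asymptotically at most $\sigma^2\cD(\cX)/(m-\cD(\cX)-\cD(\cV))$, where $\cD$ is the normalized minimax denoising risk. A converse shows that the corruption does remove the corresponding number of measurements (Theorem~\ref{thm:denoise}).
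\item[(3)] For sparse signals and a constant fraction of corrupted measurements, the minimax risk converges to the root of a scalar equation (Theorem~\ref{thm:sparse}).
\end{itemize}

Formulas of the type in (1) were predicted by the replica method \cite{Tanaka,GV}. They were proved for i.i.d.\ signals in white Gaussian noise \cite{RP,BMDK}, for i.i.d.\ signals and memoryless channels \cite{BKMMZ}, and for multi-layer models with i.i.d.\ inputs \cite{CX}. Markov signals are treated by the replica method in \cite{Truong}. All these works assume a specific probabilistic structure, with a channel that acts coordinatewise. An adversary need not respect either restriction.

Our proof uses Mourrat's Hamilton--Jacobi approach \cite{Mourrat,CMX}, the weak Gaussian side channel of \cite{BMDK,BKMMZ}, and the information-spectrum idea of sorting outcomes by their information density \cite{Han}. The new difficulty is that $y$ couples the signal with the measurements. The initial condition of the equation is then not a sum of two one-variable functions, and our argument has no joint convexity to rely on. Lemma~\ref{lem:hyp} supplies the substitute.

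Result (2) is in the spirit of Huber's minimax theory \cite{Huber,DM} and of the link between denoising and compressed sensing found in \cite{DJM,OH}. The equation in (3) involves a jamming capacity in the sense of \cite{BBT}. Without corruption, related minimax rates appear in \cite{Verzelen}, and the all-or-nothing behavior that we use in the converse appears in \cite{RXZ}.

\section{Preliminaries}
Fix $\sigma>0$ and put
\[
a=1+\sigma^2,\qquad \Gamma=4\sigma^{-2}+8,\qquad \varrho(E)=\tfrac12\log(1+E/\sigma^2).
\]
The letter $C$ denotes constants that depend only on $\sigma$. A term $o(1)$ tends to zero as $m\to\infty$, \emph{uniformly in $n$ and in all distributions and sets involved}. It may depend on $\sigma$ and on small parameters fixed beforehand. ``With high probability'' means with probability $1-o(1)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\varphi_s$ is the density of $N(0,sI_m)$.

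We use two standard facts. The Gaussian Poincar\'e inequality says that $\operatorname{Var}f(g)\le\E\|\nabla f(g)\|^2$ for a standard Gaussian vector $g$. The I-MMSE identity \cite{GSV} says that $\frac{d}{d\lambda}I(\xi;\sqrt\lambda\,\xi+g)=\frac12\mmse(\xi\mid\sqrt\lambda\,\xi+g)$, also conditionally on side information.

\subsection{Strategies and their potentials}
A \emph{strategy} is a joint law of $\omega=(x,w,y)$ in which $x\in\Sp$, the vector $w\sim N(0,aI_m)$ is independent of $x$, and $y$ takes values in a Polish space. Given $(x,w)$, the matrix $\Phi$ is independent of $y$ and is conditioned on $\Phi x+\sigma z=w$. The optimal error is
\[
\Risk=\inf_{\hat x}\E\big[1-(\hat x\cdot x)^2\big],
\]
where $\hat x=\hat x(\Phi,y)\in\Sp$ may be randomized.

Now take the matrix away from the decoder, and give it instead
\[
b=\sqrt{m\gamma}\,x+g,\qquad b'=\sqrt\lambda\,w+g',
\]
with independent standard Gaussian $g,g'$. Let
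\[
D_\omega(\gamma,\lambda)=\frac1m\KL\big(P_{b,b'\mid x,w}\,\big\|\,P_{b,b'\mid y}\big).
\]
This is a continuous function of $(\gamma,\lambda)$, nondecreasing in each argument by data processing. Its mean is $I(x,w;b,b'\mid y)/m$. With $\lambda_E=(\sigma^2+E)^{-1}-a^{-1}$, the \emph{potential} is
\begin{equation}\label{potential}
G_\omega(E)=\varrho(E)+\max_{0\le\gamma\le\Gamma}\Big\{D_\omega(\gamma,\lambda_E)-\frac{\gamma E}2\Big\},\qquad 0\le E\le1 .
\end{equation}
Let $e^-_\eta(\omega)$ and $e^+_\eta(\omega)$ be the smallest and the largest $E$ with $G_\omega(E)\le\min G_\omega+\eta$.

\subsection{An interpolating experiment}
Let $\nu$ be a law of $(x,w)\in\Sp\times\R^m$ with finite moments. Under a reference measure $P_0$, let $B_t\in\R^{m\times n}$, $V_r\in\R^m$ and $X_\gamma\in\R^n$ be independent standard Brownian motions. The parameter $\theta=(t,r,\gamma)$ ranges over
\[
\Theta=\{0\le t\le1,\ r\ge0,\ t+r\le1+\sigma^2/2,\ 0\le\gamma\le\Gamma\}.
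\]
Put $s=a-t-r\ge\sigma^2/2$ and
\[
\ell_\theta(x,w)=\frac{\varphi_s(w-B_tx-V_r)}{\varphi_a(w)}\,e^{\sqrt m\,X_\gamma\cdot x-m\gamma/2},\qquad L_\theta=\int\ell_\theta\,d\nu .
\]
In the experiment, $(x,w)\sim\nu$, and the observation $(B_t,V_r,X_\gamma)$ has conditional density $\ell_\theta(x,w)$ with respect to $P_0$. At $\theta=(1,0,0)$ the observation is $\Phi$. At $\theta=(0,1-E,\gamma)$ it is equivalent to $(b,b')$ with $\lambda=\lambda_E$. The \emph{free energy} is
\[
F(\theta)=m^{-1}\E\log L_\theta\ge0 .
\]
Brackets $\av{\cdot}$ and $\Cov$ refer to the posterior $\ell_\theta\,d\nu/L_\theta$. Subscripts on $F$ denote partial derivatives.

Put $u=(w-B_tx-V_r)/s$. Given $(x,w)$, we have $u\sim N(w/a,(s^{-1}-a^{-1})I_m)$. Consequently
\begin{equation}\label{logell}
m^{-1}\E[\log\ell_\theta\mid x,w]=\Lambda(\theta)+O\big(|\|w\|^2/m-a|\big),\qquad \Lambda(\theta)=\tfrac12\log(a/s)+\gamma/2 .
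\end{equation}
Define $N^{t}=\av{ux^T}/\sqrt m$, $N^{r}=\av u/\sqrt m$ and $N^{\gamma}=\av x$.

\begin{lemma}\label{lem:der}
For each parameter $p\in\{t,r,\gamma\}$, the process $N^p$ is a martingale in $p$, and
\begin{equation}\label{ito}
d\big(m^{-1}\log L\big)=\tfrac12\|N^p\|^2dp+m^{-1/2}N^p\cdot dW_p
\end{equation}
for a Brownian motion $W$. Hence $F_p=\frac12\E\|N^p\|^2$, and $F$ is convex in each parameter. Moreover,
\begin{equation}\label{second}
F_{\gamma\gamma}=\frac m2\E\|\Cov(x)\|^2,\quad F_{\gamma r}=\frac12\E\|\Cov(x,u)\|^2,\quad F_{rr}=\frac1{2m}\E\|\Cov(u)-I/s\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\|x\|=1$, the function $\ell_\theta$ solves the backward heat equation in each of $(t,B)$, $(r,V)$ and $(\gamma,X)$. So $L$ and its spatial gradients are $P_0$-martingales. These gradients are $\sqrt m\,LN^p$. Thus each $N^p$ is a martingale in every parameter under the law of the experiment, and It\^o's formula with Girsanov's theorem gives \eqref{ito}. The derivative of $\E\|N^p\|^2$ in any parameter is the mean square of the corresponding spatial gradient of $N^p$. Now use $\nabla_X\av x=\sqrt m\Cov(x)$, $\nabla_V\av x=\Cov(x,u)$ and $\nabla_V\av u=\Cov(u)-I/s$.
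\end{proof}

Suppose that $\nu$ is carried by the \emph{shell} $|\|w\|^2/m-a|\le m^{-1/4}$. Then Jensen's inequality and the law of $u$ give
\begin{equation}\label{bounds}
0\le F_\gamma\le\tfrac12,\qquad 0\le F_t,F_r\le\sigma^{-2}+\tfrac12,\qquad \E\av{\|u\|^4}\le Cm^2 .
\end{equation}

We will often condition a prior on an event of probability $p$. If $Q$ and $Q'$ are the laws of an observation before and after conditioning, then $\log(dQ'/dQ)$ is at most $\log(1/p)$ and has nonnegative $Q'$-mean. Therefore
\begin{equation}\label{mix}
\E_{Q'}|\log(dQ'/dQ)|\le2\log(1/p).
\end{equation}

\begin{lemma}[Decomposition]\label{lem:dec}
Every strategy admits a label $c=c(\omega)$ with at most $\sqrt m$ values such that, with high probability, the \emph{class} $(y,c)$ is \emph{regular} in the following sense. The conditional law $\nu$ of $(x,w)$ given $(y,c)$ is carried by the shell. Its free energy satisfies
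\begin{equation}\label{regular}
\sup_{\theta\in\Theta}\E|m^{-1}\log L_\theta-F(\theta)|=o(1).
\end{equation}
For every $\omega$ in the class, uniformly in $\gamma\in[0,\Gamma]$ and $E\in[0,1]$,
\begin{equation}\label{Psi}
D_\omega(\gamma,\lambda_E)+\varrho(E)=\Psi(\gamma,E)+o(1),\qquad \Psi(\gamma,E):=\varrho(1)+\frac\gamma2-F(0,1-E,\gamma).
\end{equation}
\end{lemma}
\begin{proof}
Let $L^y$ be the likelihood ratio built from the law of $(x,w)$ given $y$. Extend $D_\omega$ to $\Theta$ by
\[
D_\omega(\theta)=m^{-1}\E[\log(\ell_\theta/L^y_\theta)\mid\omega]\ge0 .
\]
By \eqref{logell}, its mean is at most $C$. Take a rectangular grid in $\Theta$ of mesh at most $\zeta$, with $J$ points, that contains the corners of $\{0\}\times[0,1]\times[0,\Gamma]$. Give $\omega$ a special label if $w$ is outside the shell or if $D_\omega(\theta)>J/\zeta$ at some grid point. This has probability $O(\zeta)+o(1)$. Otherwise let the label be the list of the integers $\lfloor D_\omega(\theta)/\zeta\rfloor$ over the grid. Let $\zeta\to0$ so slowly with $m$ that there are at most $\sqrt m$ labels. With high probability, $c$ is not special and $P(c\mid y)\ge1/m$. Fix such a class and a grid point.

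Given $(x,w)$, the observation is Gaussian with covariance at most $CI$. By the Poincar\'e inequality and \eqref{bounds}, the conditional variance of $\log L$ has mean at most $Cm$. By \eqref{mix}, $\E|\log L-\log L^y|\le2\log m$. So $m^{-1}\log L$ is within $o(1)$, in $L^1$, of $\Lambda(\theta)-D_\omega(\theta)$. The latter varies by at most $\zeta$ over the class. This proves \eqref{regular} on the grid, and shows that $F=\Lambda-D_\omega+o(1)$ there.

Every $\theta\in\Theta$ lies above a grid point at distance $O(\zeta)$, so \eqref{ito} extends \eqref{regular} to $\Theta$. At $t=0$, the function $D_\omega$ is monotone in $r$ and $\gamma$, while $\Lambda-F$ is Lipschitz. This extends the second assertion and gives \eqref{Psi}.
\end{proof}

\begin{lemma}\label{lem:flat}
Consider a regular class, $p\in\{t,\gamma\}$ and a fixed $h>0$. Let $\theta'\in\Theta$ be obtained from $\theta$ by adding $h$ to $p$. Then
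\[
\E\big|\|N^p(\theta)\|^2-2F_p(\theta)\big|\le C\big(F_p(\theta')-F_p(\theta)\big)^{1/2}+o(1).
\]
\end{lemma}
\begin{proof}
Integrate \eqref{ito} from $\theta$ to $\theta'$. By \eqref{regular}, the left side is within $o(1)$ of a constant in $L^1$. The stochastic integral is $O(m^{-1/2})$ in $L^2$. Along the segment, the martingale property gives $\E\|N^p-N^p(\theta)\|^2\le2(F_p(\theta')-F_p(\theta))$. Thus $\|N^p(\theta)\|^2$ is within the stated distance of a constant, and hence of its mean.
\end{proof}

Our key ingredient is the following formula, which is proved in Section~\ref{sec:key}.

\begin{proposition}\label{prop:key}
For a regular class put $S_t(q)=\min_{0\le\gamma\le\Gamma}\{F(0,tq,\gamma)-\gamma q/2\}$. Then, uniformly in $t,\gamma_0\in[0,1]$,
\[
F(t,0,\gamma_0)=\max_{0\le q\le1}\Big\{S_t(q)+\frac{\gamma_0q}2\Big\}+o(1).
\]
\end{proposition}

\section{Main Results}
\subsection{Recovery under an Arbitrary Strategy}
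Our first result says that the optimal error is the mean location of the minimum of the potential.

\begin{theorem}[Optimal Error]\label{thm:main}
For every $\eta\in(0,1]$ there is $m_0=m_0(\eta,\sigma)$ such that, for all $m\ge m_0$, all $n$ and all strategies,
\begin{equation}\label{info}
\big|m^{-1}I(\Phi;y)-\varrho(1)+\E\min G_\omega\big|\le\eta
\end{equation}
and
\begin{equation}\label{error}
\E e^-_\eta-\eta\le\Risk\le\E e^+_\eta+\eta .
\end{equation}
\end{theorem}

Equation \eqref{info} also evaluates $I(x;y\mid\Phi)=I(x,\Phi x;y)-I(\Phi;y)$, because the first term on the right involves only a Gaussian vector. The two sides of \eqref{error} differ only through near-ties for the minimum. Theorem~\ref{thm:minimax} shows that a small fraction of additional measurements closes this gap.

\begin{proof}
By \eqref{Psi}, in a regular class,
\begin{equation}\label{GS}
G_\omega(1-q)=\varrho(1)-S_1(q)+o(1)\qquad\text{uniformly in }q\in[0,1].
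\end{equation}

\emph{Information.} The mean of $mF(1,0,0)$ over classes is $I(\Phi;y,c)$, which differs from $I(\Phi;y)$ by at most $\log m$. For any class, $F(1,0,0)\le C(1+\E_\nu\|w\|^2/m)$ by \eqref{logell}. Also $0\le\min G_\omega\le G_\omega(1)\le C$, because $D_\omega(\gamma,0)\le2\gamma$ by convexity of the divergence. Hence the irregular classes contribute $o(1)$, and \eqref{info} follows from Proposition~\ref{prop:key} and \eqref{GS}.

In both remaining parts we fix a small $\beta>0$ and draw $\gamma_0$ uniformly from $[\beta,2\beta]$. Since $0\le F_\gamma\le1/2$, identity \eqref{second} gives
\begin{equation}\label{covsmall}
\E\|\Cov(x)\|^2\le(m\beta)^{-1}
\end{equation}
at $(t,0,\gamma_0)$, where the expectation includes $\gamma_0$.

\emph{Lower bound.} Let $\beta=\eta/3$, and give the decoder $c$ and $X_{\gamma_0}$ as well. For any estimator,
\[
\av{(\hat x\cdot x)^2}\le\|\av x\|^2+\|\Cov(x)\|.
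\]
In a regular class, by \eqref{covsmall} and convexity, the mean of the right side is at most
\[
2F_\gamma(1,0,2\beta)+o(1)\le\frac2\beta\big[F(1,0,3\beta)-F(1,0,2\beta)\big]+o(1)\le q_*+o(1).
\]
Here $q_*$ maximizes $S_1(q)+3\beta q/2$, and the last step uses Proposition~\ref{prop:key}. We have $S_1(q_*)\ge\max S_1-\eta/2$. So \eqref{GS} gives $1-q_*\ge e^-_\eta(\omega)$ throughout the class.

\emph{Upper bound.} We must construct an estimator that uses neither $c$ nor $X_{\gamma_0}$. Choose $\delta\in(0,1/4)$ so small that, for $t\ge1-2\delta$, both $|S_t-S_1|$ and $F(1,0,0)-F(t,0,0)$ are at most $\eta/4$. This is possible by \eqref{bounds}. Put $\beta=\delta\eta^2/128$, and draw $t$ uniformly from $[1-2\delta,1-\delta]$. The decoder generates $B_t$ from $B_1=\Phi$ by a Brownian bridge and forms
\[
M=\E[ux^T\mid y,B_t].
\]
It outputs a leading right singular vector $\hat x$ of $M$.

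Let $M'=\av{ux^T}$ be the same conditional mean given $(y,c,B_t,X_{\gamma_0})$. By orthogonality, $\E\|M'-M\|^2=\E\|M'\|^2-\E\|M\|^2$. By Lemma~\ref{lem:der}, the integral of this difference over $t\in[0,1]$ is at most
\[
2I(\Phi;y,c)+m\gamma_0-2I(\Phi;y)\le\log m+2\beta m .
\]
For our random $t$, therefore,
\begin{equation}\label{MM}
m^{-1}\E\|M'-M\|^2\le2\beta/\delta+o(1).
\end{equation}

In a regular class, $M'$ is close to the rank-one matrix $R=\av u\av x^T$. Indeed $\|M'-R\|^2\le\|\Cov(x)\|\av{\|u\|^2}$, which has mean $o(m)$ by \eqref{bounds} and \eqref{covsmall}. Moreover, $\|M'\|^2/m-2F_t$ is $o(1)$ in $L^1$. To see this, apply Lemma~\ref{lem:flat} with an arbitrarily small $h$, and note that the increment of $F_t$ has mean at most $Ch/\delta$ over $t$.

If $e^+_\eta=1$ throughout a class, there is nothing to prove for that class. Consider any other regular class. Since $S_1(0)=0$, \eqref{GS} and Proposition~\ref{prop:key} give $F(1,0,0)\ge\eta-o(1)$. By convexity in $t$,
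\[
2F_t(t,0,\gamma_0)\ge2\big[F(t,0,\gamma_0)-F(0,0,\gamma_0)\big]\ge2\big[\eta-\eta/4-\beta-o(1)\big]\ge\eta .
\]
Hence $\|R\|^2\ge\eta m/4$ with high probability.

The matrix $M\hat x\hat x^T$ is a best rank-one approximation of $M$, so $\|R(I-\hat x\hat x^T)\|\le2\|M-R\|$. It follows that
\[
\av{(\hat x\cdot x)^2}\ge(\hat x\cdot\av x)^2\ge\|\av x\|^2-4\|M-R\|^2/\|R\|^2 .
\]
On the event $\|R\|^2\ge\eta m/4$, by \eqref{MM}, the last term contributes at most $64\beta/(\delta\eta)+o(1)=\eta/2+o(1)$ to the total risk. Finally, let $q_t$ maximize $S_t$. Convexity in $\gamma$ and Proposition~\ref{prop:key} give
\[
\E\|\av x\|^2=2F_\gamma(t,0,\gamma_0)\ge\frac2{\gamma_0}\big[F(t,0,\gamma_0)-F(t,0,0)\big]\ge q_t-o(1).
\]
Since $S_1(q_t)\ge\max S_1-\eta/2$, we have $1-q_t\le e^+_\eta(\omega)$ throughout the class. Averaging over classes completes the proof.
\end{proof}

\subsection{Recovery against a Class of Strategies}
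Let $\cP$ be a convex set of strategies. Assume either that $\cP$ is weakly compact, or that the laws of $(\Phi,y)$ are dominated by one $\sigma$-finite measure. The minimax risk is
\[
\cR(\cP)=\inf_{\hat x}\sup_{P\in\cP}\E_P\big[1-(\hat x\cdot x)^2\big].
\]
Let $\cR^\alpha(\cP)$ be the minimax risk when the decoder has $\lceil\alpha m\rceil$ further noisy measurements, which the adversary neither sees nor corrupts.

\begin{theorem}[Minimax Risk]\label{thm:minimax}
For $\eta,\alpha\in(0,1]$ and $m\ge m_0(\eta,\sigma)$,
\[
\sup_{\cP}\E e^-_\eta-\eta\le\cR(\cP)\le\sup_{\cP}\E e^+_\eta+\eta,\qquad \cR^\alpha(\cP)\le\sup_{\cP}\E e^-_\eta+\frac{7a\eta}\alpha .
\]
\end{theorem}

With $\alpha=\sqrt\eta$, the single quantity $\sup_\cP\E e^-_\eta$ describes the minimax risk up to an arbitrarily small error and an arbitrarily small fraction of extra measurements.

\begin{proof}
A randomized estimator enters the risk only through $\E[\hat x\hat x^T\mid\Phi,y]$. This is a map into the compact convex set of positive semidefinite matrices of trace one. The risk is affine in this map and in $P$. In the dominated case, these maps form a weak-$*$ compact set on which the risk is continuous. In the compact case, restrict to continuous maps. This changes no Bayes risk, and it makes the risk continuous in $P$. In both cases the Kneser--Fan minimax theorem, which requires compactness and continuity on one side only \cite{Sion}, gives $\cR(\cP)=\sup_\cP\Risk$. The first claim now follows from Theorem~\ref{thm:main}.

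For the second, let $m'=m+\lceil\alpha m\rceil=(1+\alpha')m$. The proof of Theorem~\ref{thm:main} is unchanged if $\Gamma$ is replaced by any number in $[\Gamma/2,\Gamma]$. Use $\Gamma m/m'$ for the enlarged strategy. Its potential is then exactly $(G_\omega+\alpha'\varrho)/(1+\alpha')$. If $E$ minimizes this to within $\eta$, comparison with $e^-_\eta$ gives $\alpha'(\varrho(E)-\varrho(e^-_\eta))\le3\eta$. Since $\varrho'\ge1/(2a)$, we obtain $E\le e^-_\eta+6a\eta/\alpha$. Apply the upper bound to the enlarged class.
\end{proof}

To evaluate these bounds we record some consequences of Lemmas~\ref{lem:der} and~\ref{lem:dec}. The function $\Psi$ in \eqref{Psi} is $C$-Lipschitz, nondecreasing and concave in each variable. It satisfies $\Psi_{\gamma E}\ge0$ and
\begin{equation}\label{Psig}
2\Psi_\gamma\le\mmse_\nu(x\mid b)\le1 .
\end{equation}
The effect of the corruption is measured by
\[
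\kappa_\omega(E)=\varrho(E)+D_\omega(0,\lambda_E)-D_\omega(0,\lambda_0)=\Psi(0,E)-\Psi(0,0)+o(1),
\]
where the second equality holds in regular classes. If $x$ is independent of $(w,y)$, then
\begin{equation}\label{indep}
D_\omega(\gamma,\lambda)=D_x(\gamma)+D_\omega(0,\lambda),\qquad D_x(\gamma):=m^{-1}\KL(P_{b\mid x}\|P_b).
\end{equation}
The next lemma converts bounds on mutual information into bounds that hold with high probability.

\begin{lemma}\label{lem:cond}
Let $O$ be the output of a channel with input $\xi$, and let $y$ be side information. Let $\cB$ be an event of probability $p$ determined by $(\xi,y)$, and let $I_\cB$ denote mutual information under $P(\cdot\mid\cB)$. Then
\[
0\le\E\big[\KL(P_{O\mid\xi}\|P_{O\mid y})\bigm|\cB\big]-I_\cB(\xi;O\mid y)\le\log(1/p).
\]
\end{lemma}
\begin{proof}
The difference equals $\E[\KL(P_{O\mid y,\cB}\|P_{O\mid y})\mid\cB]$. This is at most $\E[\log(1/P(\cB\mid y))\mid\cB]$, which is at most $\log(1/p)$ by Jensen's inequality.
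\end{proof}

\subsection{Recovery under Oblivious Corruption}
Let $\cX\subset\Sp$ and $\cV\subset\R^m$ be arbitrary nonempty sets. Let $\cR(\cX,\cV)$ be the minimax risk in \eqref{model} over fixed pairs $(x,v)\in\cX\times\cV$. It equals $\cR(\cP)$ for the dominated class of strategies in which $(x,v)$ has a finitely supported prior and is independent of $w$. For a set $\mathcal S$, define the normalized minimax denoising risks
\[
\cD(\mathcal S,\tau)=\tau^{-2}\sup_\pi\mmse_\pi(\xi\mid\xi+\tau g),\qquad \cD(\mathcal S)=\sup_{\tau>0}\cD(\mathcal S,\tau),
\]
where $\pi$ ranges over finitely supported priors on $\mathcal S$.

\begin{theorem}[Cost of Oblivious Corruption]\label{thm:denoise}
Let $\eta\in(0,1]$ and $m\ge m_0(\eta,\sigma)$. If $\cD(\cX)+\cD(\cV)\le(1-\eta)m$, then
\[
\cR(\cX,\cV)\le\frac{\sigma^2\cD(\cX)}{m-\cD(\cX)-\cD(\cV)}+\eta .
\]
Conversely, for all $\cX$ and $\cV$,
\[
\cR(\cX,\cV)\ge\tau^2\cD(\cX,\tau)-\eta,\qquad\text{where }\ \tau^2=\frac{\sigma^2}{(1+\eta)m-\cD(\cV,\sigma)} .
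\]
\end{theorem}

If $\cV$ is a cone, such as the sparse vectors or the low-rank matrices, then $\cD(\cV,\sigma)=\cD(\cV)$. Both bounds then subtract the same number $\cD(\cV)$ from $m$. For every norm $f$ and every $\lambda\ge0$, proximal denoising gives $\cD(\mathcal S)\le\sup_{\xi\in\mathcal S}\E\operatorname{dist}^2(g,\lambda\,\partial f(\xi))$ \cite{OH}. So the additive condition of \cite{CL} holds here with leading constant one, and with each Gaussian squared distance replaced by the risk of the best denoiser.

For a prior $\pi$ on $\cV$, put
\[
d_v(s)=m^{-1}\KL\big(N(v,sI)\,\|\,\pi*N(0,sI)\big),\qquad k_v(E)=\varrho(E)+d_v(\sigma^2+E)-d_v(\sigma^2).
\]

\begin{lemma}\label{lem:obl}
For an oblivious strategy in which $v\sim\pi$, we have $\E|\kappa_\omega(E)-k_v(E)|\le2m^{-1/2}$.
\end{lemma}
\begin{proof}
Let $s=\sigma^2+E$ and $\lambda=\lambda_E$. Then $w-\E[w\mid b']=\sqrt s\,z'$, where $z'$ is standard Gaussian and independent of $(b',v)$. Let $p_s$ be the density of $\pi*N(0,sI)$. By Bayes' rule,
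\[
\log\frac{p(b'\mid w)}{p(b'\mid y)}=\iota_s+\log\frac{p_a(y)}{\varphi_a(w)},\qquad \iota_s=\log\frac{\varphi_s(\sqrt s\,z')}{p_s(v+\sqrt s\,z')} .
\]
The second term does not depend on $s$, so it cancels in $\kappa_\omega$. We have $\E[\iota_s\mid v]=md_v(s)$ and $\nabla_{z'}\iota_s=\E[z'\mid v+\sqrt s\,z']-z'$. The Poincar\'e inequality gives $\E|\iota_s-md_v(s)|\le\sqrt m$. Now condition on $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
\emph{Upper bound.} Put $d_\cX=\cD(\cX)/m$ and $d_\cV=\cD(\cV)/m$, and fix $E'<E$. For every prior on $\cV$, the I-MMSE identity shows that $I(v;v+\sqrt s\,z)$ has derivative at least $-\cD(\cV)/(2s)$ in $s$. Apply Lemma~\ref{lem:cond} to the event
\[
k_v(E)-k_v(E')<(1-d_\cV)\big(\varrho(E)-\varrho(E')\big)-\epsilon .
\]
It shows that this event has probability at most $e^{-\epsilon m}$. By Lemma~\ref{lem:obl} and the Lipschitz property of $\Psi$, with high probability and uniformly in $E'<E$,
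\[
\Psi(0,E)-\Psi(0,E')\ge\frac{(1-d_\cV)(E-E')}{2(\sigma^2+E)}-o(1).
\]
The same bound holds at every $\gamma$, because $\Psi_{\gamma E}\ge0$.

Let $\gamma'$ maximize $\Psi(\gamma,E')-\gamma E'/2$. By \eqref{Psig}, $2\Psi_\gamma\le d_\cX/\gamma$, so $\gamma'\le d_\cX/E'$. Using $\gamma'$ at $E$ as well, we get
\[
G_\omega(E)-G_\omega(E')\ge\frac{E-E'}2\Big[\frac{1-d_\cV}{\sigma^2+E}-\frac{d_\cX}{E'}\Big]-o(1).
\]
Let $E_0=\sigma^2d_\cX/(1-d_\cX-d_\cV)$. For $E\ge E_0+\eta/2$ and $E'=E-\eta^2/4$, the bracket is at least $\eta^2/(4a)$. So for a small enough $\eta'$ we have $e^+_{\eta'}\le E_0+\eta/2$ with high probability. Apply Theorem~\ref{thm:minimax}.

\emph{Lower bound.} Put
\[
j=\frac{m-\cD(\cV,\sigma)}{m\sigma^2},\qquad h=\frac\eta{2\sigma^2},\qquad\Delta=\frac\eta4,
\]
so that $j+2h=1/(m\tau^2)\le\Gamma$. Choose a prior $\pi$ that attains $\cD(\cV,\sigma)$ to within one. The mean of $k_v(\Delta)$ is $\frac1{2m}$ times the integral, over $s\in[\sigma^2,\sigma^2+\Delta]$, of the Fisher information of $v+\sqrt s\,z$. This information is nonnegative and nonincreasing in $s$. Hence $\E k_v(\Delta)\le\Delta j/2+o(1)$.

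Let $\cB=\{k_v(\Delta)\le\Delta(j+h/2)/2\}$ have probability $p$. Lemma~\ref{lem:cond} gives $\E[k_v(\Delta);\cB]\ge-1/m$. Comparing with the mean shows that $p$ is bounded below by a positive constant. Replace $\pi$ by $\pi(\cdot\mid\cB)$. By \eqref{mix} and Lemma~\ref{lem:obl}, with high probability,
\[
\kappa_\omega(\Delta)\le\Delta(j+h/2)/2+o(1).
\]

Draw $x$ independently, from a prior whose Bayes risk at noise level $\tau$ is $\tau^2\cD(\cX,\tau)-o(1)$. The variable
\[
e_x=\frac2h\big[D_x(j+2h)-D_x(j+h)\big]
\]
is bounded. By the I-MMSE identity, its mean is at least this Bayes risk. In a regular class, $e_x\le1+o(1)$ by \eqref{Psig}.

Suppose that $E\le e_x-2\Delta$. By \eqref{indep} and concavity in $\gamma$, a maximizer of $\Psi(\gamma,E+\Delta)-\gamma(E+\Delta)/2$ is at least $j+h$. Use this maximizer at $E$ too. Then \eqref{indep} and concavity in $E$ give
\[
G_\omega(E)-G_\omega(E+\Delta)\ge\frac{(j+h)\Delta}2-\kappa_\omega(\Delta)-o(1)\ge\frac{h\Delta}4-o(1).
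\]
So for a small enough $\eta'$ we have $e^-_{\eta'}\ge e_x-\eta/2$ with high probability. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Recovery of Sparse Signals from Sparse Corruption}
Now let $x$ range over the $k$-sparse unit vectors, and let at most $\beta m$ measurements be corrupted, where $\beta\in[0,1)$ is fixed. An \emph{oblivious} adversary fixes $v$ in advance. An \emph{aware} adversary sees $(x,w)$ and replaces at most $\beta m$ entries of $w$ by arbitrary values in $[-\infty,\infty]$. The aware strategies form a convex, weakly compact class.

For independent standard normal scalars $g_1,g_2,g_3$, let $\mathsf w=\sqrt{1-E}\,g_1+\sqrt E\,g_2+\sigma g_3$. Define
\[
\kappa(E)=\inf I(g_2;\mathsf y\mid g_1).
\]
The infimum is over the \emph{admissible} channels from $\mathsf w$ to $\mathsf y$. In the aware case, these are all channels with $P(\mathsf y\ne\mathsf w)\le\beta$. In the oblivious case we also require that $\mathsf y-\mathsf w$ be independent of $\mathsf w$ and finitely supported.

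For a fixed channel, the chain rule and the I-MMSE identity give
\begin{equation}\label{scalar}
I(g_2;\mathsf y\mid g_1)=\varrho(E)-\frac12\int_{\lambda_E}^{\lambda_0}\mmse(\mathsf w\mid\mathsf y,\sqrt\lambda\,\mathsf w+g')\,d\lambda .
\end{equation}
This quantity is also the mean over $\mathsf y$ of $F(0,1,0)-F(0,1-E,0)$ for $m=1$. It is therefore concave and nondecreasing in $E$, and it is at most $\varrho(E)$. The function $\kappa$ has the same properties, and so it is continuous.

\begin{theorem}[Sparse Recovery]\label{thm:sparse}
Let $k\to\infty$, $k/n\to0$ and $k\log(n/k)/m\to R\in(0,\infty)$. For either adversary, with the corresponding $\kappa$, the following holds. If $R<\kappa(1)$, the minimax risk converges to the unique solution of
\[
\kappa(E)=R .
\]
If $R>\kappa(1)$, it converges to $1$.
\end{theorem}

For $\beta=0$ the limit is $\min\{1,\sigma^2(e^{2R}-1)\}$.

\begin{proof}
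\emph{Upper bound.} Fix $E$ with $\kappa(E)>R$. We claim that $\kappa_\omega(E)\ge\kappa(E)-o(1)$ with high probability, for every strategy. Let $\cB$ be any event whose probability $p$ is bounded below. Let $i$ be a uniformly random index. Under $P(\cdot\mid\cB)$, Lemma~\ref{lem:cond} and the I-MMSE identity give
\[
\E[\kappa_\omega(E)\mid\cB]\ge\varrho(E)-\frac12\int_{\lambda_E}^{\lambda_0}\mmse(w_i\mid y_i,b_i')\,d\lambda-o(1).
\]

Under $P(\cdot\mid\cB)$, the divergence of $w$ from $N(0,aI)$ is at most $\log(1/p)$. In the oblivious case this also holds conditionally on $v$, on average. By superadditivity of the divergence and Pinsker's inequality, $(w_i,y_i)$ is within $o(1)$ in total variation of an admissible pair $(\mathsf w,\mathsf y)$. In the aware case, obtain this pair by keeping the channel on the common part of the laws of $w_i$ and $\mathsf w$, and setting $\mathsf y=\mathsf w$ elsewhere.

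The fourth moment of $w_i$ is at most $3a^2/p$. Clipping the optimal estimator of $\mathsf w$ at a slowly growing level thus shows that the integrand above exceeds the one in \eqref{scalar} by at most $o(1)$. Hence $\E[\kappa_\omega(E)\mid\cB]\ge\kappa(E)-o(1)$. Taking $\cB=\{\kappa_\omega(E)\le\kappa(E)-\epsilon\}$ proves the claim.

For any prior on $k$-sparse unit vectors and any $\gamma\le\Gamma$,
\[
I(x;b)\le\log\binom nk+\frac k2\log(1+m\Gamma/k)=(R+o(1))m .
\]
By \eqref{Psig}, it follows that $G_\omega(0)\le\Psi(0,0)+R+o(1)$. On the other hand, for $E'\ge E$, the choice $\gamma=0$ gives $G_\omega(E')\ge\Psi(0,0)+\kappa(E)-o(1)$. So $e^+_\eta\le E$ with high probability for small $\eta$, and Theorem~\ref{thm:minimax} applies.

\emph{Lower bound.} Fix $E>0$ with $\kappa(E)<R$. Choose an admissible channel whose information function $\kappa_1$ satisfies $\kappa_1(E)<R$. If $\beta>0$, mix it slightly with the identity, so that it changes its input with probability less than $\beta$. Apply it independently to each measurement. The budget is exceeded with probability $o(1)$. Suppressing the corruption on that event changes the risk by $o(1)$, so we may ignore it. By the law of large numbers, $\kappa_\omega\to\kappa_1$ in probability.

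Let $x_1=\sqrt{1-E}$. Split the other coordinates into $k-1$ blocks of length $K=\lfloor(n-1)/(k-1)\rfloor$. Put the value $\sqrt{E/(k-1)}$ at an independent uniform position in each block. The information carried by $K$ equiprobable orthogonal signals of energy $\mathcal E$ is $\min\{\mathcal E/2,\log K\}+o(\log K)$. Indeed, both terms are upper bounds, decoding succeeds when $\mathcal E>(2+\epsilon)\log K$, and the information is concave in $\mathcal E$. By symmetry, $D_x(\gamma)\to\min\{\gamma E/2,R\}$ for every $x$ in the support.

Put $R'=\min\{R,\Gamma E/2\}$, and note that $R'>\kappa_1(E)$. For $E'\le E$, \eqref{indep} and the concavity of $\kappa_1$ give
\begin{align*}
G_\omega(E')-G_\omega(E)&=R'(1-E'/E)+\kappa_1(E')-\kappa_1(E)+o(1)\\
&\ge(1-E'/E)\big(R'-\kappa_1(E)\big)-o(1).
\end{align*}
By Theorem~\ref{thm:main}, the lower limit of the risk is at least $E$.

A concave nondecreasing function is strictly increasing until it reaches its maximum. The two bounds therefore prove the theorem.
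\end{proof}

The Gaussian assumption cannot be weakened to a sub-Gaussian one in Theorem~\ref{thm:main}. Let $x$ be uniform on two coordinate vectors, and let $y=w\bmod1$. For Gaussian $\Phi$, we have $G_\omega(E)-G_\omega(0)\ge I(g_2;\mathsf w\bmod1\mid g_1)-o(1)$. This information is positive for each $E>0$, so the risk tends to zero. For a matrix of random signs, $y$ is independent of $(x,\Phi)$, and the risk is $1/2$.

\section{Proof of Proposition~\ref{prop:key}}\label{sec:key}
We will show that a max--min value stays almost constant along the interpolation. This requires the equation $F_t\approx2F_\gamma F_r$ at the optimizing point, and hence a bound on the curvature of $F$ there. The following lemma is the source of that bound.

\begin{lemma}[Convexity along hyperbolas]\label{lem:hyp}
Fix $t$. The function $F-\gamma/2$ is convex in $r$ along every curve $\gamma=c_1-c_2/s$ in $\Theta$, where $c_2\ge0$ and $s=a-t-r$.
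\end{lemma}
\begin{proof}
Write $\Cov(x,u)=\Cov(x)^{1/2}K\Cov(u)^{1/2}$, where $K$ has operator norm at most one. With $A=K^T\Cov(x)K$,
\begin{align*}
\|\Cov(x,u)\|^2&=\tr\big(A(\Cov(u)-I/s)\big)+\frac{\tr A}s\\
&\le\|\Cov(x)\|\,\|\Cov(u)-I/s\|+\frac{\tr\Cov(x)}s .
\end{align*}
Since $\E\tr\Cov(x)=1-2F_\gamma$, the Cauchy--Schwarz inequality and \eqref{second} give
\begin{equation}\label{mixed}
F_{\gamma r}\le\sqrt{F_{\gamma\gamma}F_{rr}}+\frac{1-2F_\gamma}{2s}.
\end{equation}
Along the curve, $d\gamma/dr=-\mu$ and $d^2\gamma/dr^2=-2\mu/s$, with $\mu=c_2/s^2\ge0$. By \eqref{mixed}, the second derivative of $F-\gamma/2$ is
\[
F_{rr}-2\mu F_{\gamma r}+\mu^2F_{\gamma\gamma}+\frac{\mu(1-2F_\gamma)}s\ge\big(\sqrt{F_{rr}}-\mu\sqrt{F_{\gamma\gamma}}\big)^2\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We use only that $2\sigma^{-2}+4\le\Gamma\le C$. Let $\bar q=1+\sigma^2/2$, and fix a small $\epsilon>0$. For $0\le\tau\le t$, define on $[0,\Gamma]\times[0,\bar q]$
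\[
H(\gamma,q)=F(t-\tau,\tau q,\gamma)-\frac{(\gamma-\gamma_0)q}2+\epsilon\Big(\gamma+\frac{\gamma^2}2+q+\frac{q^2}2\Big).
\]
This function is $\epsilon$-strongly convex in each variable, and $H_{\gamma q}\ge-1/2$. Put
\[
Q(\gamma)=\min_qH(\gamma,q),\qquad U(\tau)=\max_\gamma Q(\gamma).
\]
The minimizer $q(\gamma)$ is unique and continuous in $\gamma$, and $Q'(\gamma)=H_\gamma(\gamma,q(\gamma))$.

\emph{Step 1: the optimum is a critical point.} By \eqref{bounds}, for small $\epsilon$,
\begin{gather*}
H_\gamma>0\ \text{ at }q=0,\qquad H_\gamma<0\ \text{ at }q=\bar q,\\
H_q>0\ \text{ at }\gamma=0,\qquad H_q<0\ \text{ for }\gamma\ge\Gamma-1 .
\end{gather*}
Thus $q(0)=0$ and $Q'(0)>0$. For $\gamma\ge\Gamma-1$ we have $q(\gamma)=\bar q$ and $Q'(\gamma)<0$. So a maximizer $\gamma_*$ of $Q$ lies in $(0,\Gamma-1)$, and $H_\gamma=0$ at $(\gamma_*,q_*)$, where $q_*=q(\gamma_*)$. It follows that $q_*$ is interior and that $H_q=0$ there too.

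The same argument shows that $\max_q\min_\gamma H$ is attained at a critical point. A critical point minimizes $H$ in each variable separately, so its value is at most each of the two max--min values. Hence
\begin{equation}\label{swap}
U(\tau)=\max_q\min_\gamma H .
\end{equation}

\emph{Step 2: the curvature at the optimum is bounded.} Let $\tau>0$. Here $s=a-t+\tau(1-q)$, so
\[
\frac\gamma2-\frac{\gamma q}2=\frac{\gamma s}{2\tau}-\frac{(a-t)\gamma}{2\tau}.
\]
Along a curve $\gamma=c_1-c_2/s$ with $c_2\ge0$, the product $\gamma s$ is affine in $q$, and $\gamma$ is concave in $q$. The function $\epsilon(\gamma+\gamma^2/2)-(a-t)\gamma/(2\tau)$ is convex and decreasing on $[0,\Gamma]$, because $(a-t)/\tau\ge\sigma^2$. Together with Lemma~\ref{lem:hyp}, this shows that $H$ is strictly convex in $q$ along every such curve.

Let $\gamma_-<\gamma_*<\gamma_+$, and suppose that $q(\gamma_-)>q(\gamma_+)$. One of these curves joins the two points $(\gamma_\pm,q(\gamma_\pm))$. Where it crosses the line $\gamma=\gamma_*$, we have $H<\max\{Q(\gamma_-),Q(\gamma_+)\}\le Q(\gamma_*)$. This contradicts the definition of $Q$. So $q(\gamma_-)\le q(\gamma_+)$, and letting $\gamma_-\uparrow\gamma_*$ gives
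\[
q(\gamma)\ge q_*\qquad\text{for all }\gamma>\gamma_* .
\]
For such $\gamma$ write $q=q(\gamma)$. We use $H_{\gamma q}\ge-1/2$, then $H(\gamma,q)\le H(\gamma_*,q_*)$ and strong convexity in $q$:
\begin{align*}
H(\gamma,q_*)-H(\gamma_*,q_*)&\le H(\gamma,q)-H(\gamma_*,q)+\tfrac12(\gamma-\gamma_*)(q-q_*)\\
&\le-\tfrac\epsilon2(q-q_*)^2+\tfrac12(\gamma-\gamma_*)(q-q_*)\\
&\le\frac{(\gamma-\gamma_*)^2}{8\epsilon}.
\end{align*}
Recall that $H_\gamma(\gamma_*,q_*)=0$ and that $F$ is convex in $\gamma$. At $\theta_*=(t-\tau,\tau q_*,\gamma_*)$ we therefore have
\begin{equation}\label{curv}
F_{\gamma\gamma}\le\frac1{4\epsilon},\qquad F_\gamma(\gamma_*+h)-F_\gamma(\gamma_*)\le\frac h{2\epsilon}\quad(0<h\le\tfrac12).
\end{equation}

\emph{Step 3: the equation holds at the optimum.} Let $(x^1,u^1)$ and $(x^2,u^2)$ be independent draws from the posterior at $\theta_*$. By \eqref{second} and \eqref{curv},
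\[
\E\av{(x^1\cdot x^2-\|\av x\|^2)^2}=\E\big[\|\Cov(x)\|^2+2\av x^T\Cov(x)\av x\big]=o(1).
\]
Lemma~\ref{lem:flat} with $h=\epsilon^5$ now gives $\E\av{|x^1\cdot x^2-2F_\gamma|}\le C\epsilon^2+o(1)$. By Lemma~\ref{lem:der}, \eqref{bounds} and the Cauchy--Schwarz inequality,
\begin{equation}\label{HJ}
|F_t-2F_\gamma F_r|=\frac1{2m}\big|\E\av{(x^1\cdot x^2-2F_\gamma)\,u^1\cdot u^2}\big|\le C\epsilon+o(1).
\end{equation}

\emph{Step 4: integration.} The function $U$ is Lipschitz. At a point $\tau$ where it is differentiable, it is touched from below by the differentiable function $\tau\mapsto Q(\gamma_*)$, with $\gamma_*$ held fixed. Hence $U'(\tau)=-F_t+q_*F_r$, evaluated at $\theta_*$. The equation $H_\gamma=0$ gives $q_*=2F_\gamma+O(\epsilon)$. By \eqref{HJ},
\[
|U(t)-U(0)|\le C\epsilon+o(1).
\]
Since $0\le F_\gamma\le1/2$,
\[
U(0)=\max_\gamma\Big\{F(t,0,\gamma)-\frac{\bar q\,(\gamma-\gamma_0)_+}2\Big\}+O(\epsilon)=F(t,0,\gamma_0)+O(\epsilon).
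\]
By \eqref{swap}, $U(t)=\max_{0\le q\le\bar q}\{S_t(q)+\gamma_0q/2\}+O(\epsilon)$. For $q\ge1$, the minimum that defines $S_t(q)$ is attained at $\gamma=\Gamma$, so $S_t(q)+\gamma_0q/2$ decreases in $q$ by \eqref{bounds}. The maximum may therefore be restricted to $[0,1]$. Since $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\section{Conclusion}
We have characterized the optimal error of Gaussian corrupted sensing against any adversary from whom the matrix is hidden, with no assumption on the structure of the signal or of the corruption. Our bounds are additive, so they are informative when the risk is of constant order, and the decoder is not claimed to be efficient. Natural next questions are the relative error when the risk vanishes, the conditions under which sub-Gaussian matrices obey the same formula, and the gap between this limit and the performance of efficient algorithms.

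\end{document}
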